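\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Pl}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\zd}{\mathbb{Z}^d}
\newcommand{\Val}{{\rm Val}}
\newcommand{\Comp}{{\rm Comp}}
\begin{document}
\title{The deterministic complexity of Lipschitz differential games with separated controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the cost of computing the value function of a zero-sum differential game with separated controls, running and terminal payoffs, and bounded Lipschitz data. The dimension $d$ is fixed. The game is accessed through the values of the terminal payoff and of the Hamiltonians of the two players. For deterministic algorithms, the worst-case number of operations needed for accuracy $\varepsilon$ on a bounded set is $\varepsilon^{-(3d/2+1)}$, up to logarithmic factors. The upper bound rests on an algorithm that approximately computes one move of a lattice model game, at all nodes at once, in nearly linear time. The same method gives the complexity $\varepsilon^{-d-(d+2)/r}$, up to logarithms, for Hamiltonians that are Lipschitz in the state and H\"older of orders $r\in[1,2]$ in the adjoint variable and $r/2$ in time.
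\end{abstract}

\section{Introduction}
Under standard assumptions a zero-sum differential game has a value \cite{friedman}, \cite{KS}, and the value function is the unique generalized solution of the Isaacs equation \cite{bardi}, \cite{ES}, \cite{subbotin}. To compute it, one replaces the game by a discrete model. The aim of this paper is to find how much work is needed for a given accuracy $\varepsilon$.

Averboukh \cite{averboukh} estimated the value of one game through the value of a model game with different dynamics. In particular, he approximated a differential game in $\rd$ by a Markov game on $h\zd$, that is, by a system of ODEs, with error $O(\sqrt h)$. The same order appears in the estimates of Crandall and Lions \cite{CL} and Souganidis \cite{souganidis} for monotone schemes. These estimates require $\varepsilon^{-2d}$ nodes per unit volume and, with explicit time steps, $\varepsilon^{-2d-2}$ node updates. For semi-Lagrangian and stepwise minimax algorithms see \cite{BFS}, \cite{IK}. For discrete-time stochastic control the optimal cost was found by Chow and Tsitsiklis \cite{CT}. We know of no published counterpart of their result for differential games.

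We consider games with bounded Lipschitz data in which the controls of the two players enter the dynamics and the running cost through separate terms. No smoothness or uniform convexity is assumed. We prove that, in a fixed dimension, the deterministic worst-case complexity of this class is
$$\varepsilon^{-(3d/2+1)}$$
up to logarithmic factors. The upper bound counts all arithmetic operations. The lower bound holds for every deterministic algorithm that evaluates the data at points, whether or not it is monotone or uses a grid.

Our model game has $\varepsilon^{-1}$ rounds and $\varepsilon^{-3d/2}$ nodes, up to logarithms. The main difficulty is that a player has about $\varepsilon^{-d/2}$ moves at each node, so direct dynamic programming costs $\varepsilon^{-2d-1}$. One move is a min-plus convolution of an arbitrary function with a convex kernel. Fast algorithms for such convolutions are known in dimension one \cite{smawk}, \cite{BFZ} (see also \cite{BC}), and for quadratic kernels or sums of one-dimensional kernels \cite{BFZ}, \cite{FH}, \cite{lucet}. They rely on the order of the real line. We give a nearly linear approximate algorithm, in every fixed dimension, for the Moreau envelope of an arbitrary convex Lipschitz function on a cube.

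Several ingredients are borrowed. Exchanging the order of moves by a one-step shift is classical for separated games \cite{friedman}. Quadratic regularization comes from \cite{LL}, and cancellation between opposite convex Hamiltonians from \cite{LS}. The algorithm uses a functional version of Macbeath regions \cite{macbeath} (see \cite{AFM} for their algorithmic use), a barrier akin to the entropic barrier \cite{BE}, a shortening argument in the spirit of Mather \cite{mather}, and dyadic hitting sets of the kind used by Bambah and Woods \cite{BW}. The lower bound follows the adversary method of information-based complexity \cite{TWW}.

Section \ref{s_def} introduces the class of games and the notion of complexity. In Section~\ref{s_model} we construct the model game and state the main results. Section \ref{s_prop} estimates the error of the model, and Section \ref{s_move} contains the fast algorithm. In Section \ref{s_comp} we prove both complexity bounds. The last section treats Hamiltonians that are not separated.

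\section{Definitions and assumptions}\label{s_def}
Consider the game with the dynamics
$$\dot x=f^-(t,x,u)+f^+(t,x,v),\quad t\in[0,1],\ \ x\in\rd,\ \ u\in U,\ \ v\in V,$$
where $U$ and $V$ are compact metric spaces. The first player chooses $u$ and minimizes the payoff
$$g(x(1))+\int_{t_0}^1[\ell^-(t,x,u)+\ell^+(t,x,v)]\,dt,$$
and the second player chooses $v$ and maximizes it. The Hamiltonians of the players are
$$H^+(t,x,p)\triangleq\max_{v\in V}[\langle p,f^+\rangle+\ell^+],\qquad H^-(t,x,p)\triangleq-\min_{u\in U}[\langle p,f^-\rangle+\ell^-].$$
If the data are bounded, continuous, and Lipschitz in $(t,x)$, then the value function $\Val$ is the viscosity solution \cite{ES} of
\begin{equation}\label{HJ}
\partial_t\Val+H(t,x,\nabla \Val)=0,\qquad \Val(1,\cdot)=g,
\end{equation}
with $H=H^+-H^-$. Moreover, for some constant $M$ the following conditions hold:
\begin{itemize}
\item[(H1)] $|g|\le M$ and $g$ is $M$-Lipschitz;
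\item[(H2)] $|H^\pm(t,x,0)|\le M$ and $H^\pm$ are $M$-Lipschitz in $p$;
\item[(H3)] $|H^\pm(t,x,p)-H^\pm(t',x',p)|\le M(1+\|p\|)(|t-t'|+\|x-x'\|)$;
\item[(H4)] $H^\pm$ are convex in $p$.
\end{itemize}
Fix $d\ge1$ and $M\ge200$; the numerical bound only leaves room for the examples of Section~\ref{s_comp}. Let $\mathcal S$ be the class of all triples $(g,H^+,H^-)$ satisfying (H1)--(H4), and let $\Val$ denote the corresponding solution of (\ref{HJ}).

We use the following standard facts (see \cite{bardi}, \cite{ES}, \cite{subbotin}). Suppose that $g$ satisfies (H1) and that $H$ satisfies (H2), (H3) with the constant $2M$, where $|t-t'|$ may be replaced by $|t-t'|^{1/2}$. Then the comparison principle holds for bounded uniformly continuous sub- and supersolutions, and (\ref{HJ}) has exactly one solution in this class. The solution is Lipschitz with a constant $P=P(M)$. Its value at $(t,x)$ depends only on the data within distance $2M$ of $x$.

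\begin{De}
An \textit{algorithm} is a deterministic program on a real random access machine. Arithmetic operations, comparisons, the integer part, $\exp$, $\ln$, and the evaluation of a datum ($g$, $H^+$ or $H^-$) at one point each cost one operation. The algorithm has \textit{accuracy} $\varepsilon$ if it outputs a table on a uniform grid whose nearest-node extension differs from $\Val$ by at most $\varepsilon$ on $[0,1]\times[-1,1]^d$. The \textit{complexity} $\Comp(\varepsilon,\mathcal S)$ is the least worst-case cost of an algorithm that has accuracy $\varepsilon$ for all data in $\mathcal S$.
\end{De}

Below $\|\cdot\|$ is the Euclidean norm and $|W|$ is the volume of a set $W$. A \textit{body} is a compact convex set with nonempty interior that is symmetric about the origin. The letters $C$, $c$ denote positive constants that may change from line to line. They depend only on $d$, $M$ and, when these are present, on the parameters $K$, $r$ introduced below.

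\section{Lattice model and main results}\label{s_model}
Let $N\ge9$ be an integer and let $1\le\Lambda\le N$. Put
$$\tau\triangleq1/N,\quad t_k\triangleq k\tau,\quad\delta\triangleq\Lambda\tau,\quad h\triangleq\delta/\lceil\sqrt N\rceil,\quad\mathbb P\triangleq[-P,P]^d.$$
Note that $h^2/\delta\le\delta\tau$.

\begin{De}\label{d_dec}
Functions $H_k^\pm:\rd\times\mathbb P\to\mathbb R$, $k=0,\ldots,N$, form an \textit{$(N,\Lambda)$-decomposition} of $H$ with constant $K$ if
\begin{enumerate}
\item they are convex and $\Lambda$-Lipschitz in $p$, $K$-Lipschitz in $x$, and $|H_k^\pm|\le K\Lambda$;
\item $|H(t,x,p)-H_k^+(x,p)+H_l^-(x,p)|\le K\delta$ whenever $k<N$, $t\in[t_k,t_{k+1}]$, $l\in\{k,k+1\}$, $p\in\mathbb P$.
\end{enumerate}
\end{De}
For the class $\mathcal S$ one can take $H_k^\pm=H^\pm(t_k,\cdot,\cdot)$ and $\Lambda=M$. Large values of $\Lambda$ are needed only in the last section.

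Given a decomposition, put
\begin{align*}
L_k^\pm(x,z)&\triangleq\max_{p\in\mathbb P}[\langle p,z\rangle-H_k^\pm(x,p)],\qquad z\in[-\Lambda,\Lambda]^d,\\
\mathcal K_k^\pm(x,\xi)&\triangleq\min_{z\in[-\Lambda,\Lambda]^d}\left[\tau L_k^\pm(x,z)+\|\xi-\tau z\|^2/\delta\right],\qquad \xi\in\rd.
\end{align*}
Thus each player gets an additional control with quadratic cost, which lets the player land on the lattice. Let $[x]\triangleq\delta\lfloor x/\delta\rfloor$, where the integer part is taken coordinatewise. Let $R\triangleq\lceil\sqrt dP\rceil+3$ and
$$Y(x)\triangleq\{y\in h\zd:\|y-[x]\|_\infty\le R\delta\}.$$
The moves of the players are described by the operators
\begin{align*}
\mathcal A_k\varphi(x)&\triangleq\min_{y\in Y(x)}[\varphi(y)+\mathcal K_k^-([x],x-y)],\\
\mathcal B_k\varphi(x)&\triangleq\max_{y\in Y(x)}[\varphi(y)-\mathcal K_k^+([x],y-x)].
\end{align*}
The value of the \textit{model game} on $h\zd$ is defined by
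\begin{equation}\label{model}
\eta_N\triangleq g,\qquad\eta_k\triangleq\mathcal A_k\mathcal B_k\eta_{k+1}.
\end{equation}

An approximate solution of (\ref{model}) attains the upper bound in our main result.

\begin{Th}\label{th_main}
For fixed $d\ge 1$, $M\ge200$ and all sufficiently small $\varepsilon>0$
$$c\,\varepsilon^{-(3d/2+1)}\le\Comp(\varepsilon,\mathcal S)\le\varepsilon^{-(3d/2+1)}\ln^C(1/\varepsilon).$$
The lower bound remains true if only $\Val(0,0)$ is required, $g$ is known, arithmetic is free, and each evaluation reveals the germs of $H^\pm$ at the chosen point.
\end{Th}

\begin{corollary}\label{c_finite}
Consider games with dynamics $f(t,x,u,v)$, running cost $\ell(t,x,u,v)$ and terminal payoff $g$ that are bounded, continuous, and Lipschitz in $(t,x)$, but not necessarily separated. Let $U$ be finite, and suppose that each function $H_u\triangleq\max_v[\langle p,f\rangle+\ell]$ is evaluated at unit cost. Then the upper bound of Theorem \ref{th_main} holds for the upper value, with constants depending on $d$, the bounds on the data and the size of $U$.
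\end{corollary}

Indeed, the upper value solves (\ref{HJ}) with
$$H=\min_uH_u=\sum_uH_u-\max_u\sum_{u'\ne u}H_{u'},$$
and both terms on the right are convex in $p$.

The next theorem is the tool for computing $\mathcal A_k$ and $\mathcal B_k$. Its constants depend on $d$ only.

\begin{Th}\label{th_conv}
Let $n\ge3$ be an integer, $Q\triangleq\zd\cap[-n,n]^d$, and $Z\triangleq[-n',n']^d$ with $1\le n'\le n$. Let $a:Q\to\mathbb R$ be arbitrary, and let $F:Z\to\mathbb R$ be convex and $n$-Lipschitz. There is an algorithm that computes all the numbers
$$w(x)\triangleq\min_{y\in Q,\ z\in Z}\left[a(y)+F(z)+\|x-y-z\|^2\right],\qquad x\in Q,$$
with error at most $C\ln^4n$, using $n^d\ln^Cn$ operations and evaluations of $F$. It suffices to evaluate $F$ with error $n^{-C}$.
\end{Th}

The oscillation of the kernel may be of order $n^2$. Relative to this scale the error is $n^{-2}$, up to logarithms. Theorem \ref{th_conv} is proved in Section \ref{s_move} and Theorem \ref{th_main} in Section \ref{s_comp}. The powers of the logarithm in the cost grow with $d$, and we make no claim of practical efficiency.

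\section{Accuracy of the model game}\label{s_prop}
Put $V_k\triangleq\Val(t_k,\cdot)$. We write $\varphi\preceq\psi$ if $\varphi\le\psi+C\delta\tau$. For bounded Lipschitz functions on $\rd$ define
\begin{align*}
A_k\varphi(x)&\triangleq\min_z[\varphi(x-\tau z)+\tau L_k^-(x,z)],& E\varphi(x)&\triangleq\min_q[\varphi(x-q)+\|q\|^2/\delta],\\
B_k\varphi(x)&\triangleq\max_z[\varphi(x+\tau z)-\tau L_k^+(x,z)],& D\varphi(x)&\triangleq\max_q[\varphi(x+q)-\|q\|^2/\delta],
\end{align*}
where $z\in[-\Lambda,\Lambda]^d$ and $q\in\rd$. These operators, as well as $\mathcal A_k$ and $\mathcal B_k$, preserve order and commute with adding constants.

The functions $L_k^\pm$ are bounded by $C\Lambda$, $K$-Lipschitz in $x$, and convex and $\sqrt dP$-Lipschitz in $z$. Hence each of $A_k,B_k,D,E$ changes a $C$-Lipschitz function by at most $C\delta$. The operators $D$, $E$ do not increase the Lipschitz constant, and $A_k$, $B_k$ increase it by at most $K\tau$.

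\begin{Lm}\label{l_step}
For $k<N$ and $l\in\{k,k+1\}$ we have $B_kA_lV_{k+1}\preceq V_k\preceq A_lB_kV_{k+1}$.
\end{Lm}
\begin{proof}
On $[t_k,t_{k+1}]$ consider the game $\dot x=v-u$, $u,v\in[-\Lambda,\Lambda]^d$, with running cost $L_l^-(x,u)-L_k^+(x,v)$ and terminal payoff $V_{k+1}$. A convex $\Lambda$-Lipschitz function on $\mathbb P$ has at each point a subgradient of norm at most $\Lambda$. So the Hamiltonian of this game equals $H_k^+-H_l^-$ for $p\in\mathbb P$. The spatial gradient of any test function touching $\Val$ lies in $\mathbb P$. By the comparison principle, the value of this game at time $t_k$ differs from $V_k$ by at most $K\delta\tau$.

Trajectories move by at most $C\delta$, so freezing the state in the running costs changes the payoff by at most $C\delta\tau$. Suppose that one player uses a constant control in the frozen game. By Jensen's inequality, the other player has a constant best reply. Applying this to each player gives the two inequalities.
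\end{proof}

\begin{Pl}\label{p_model}
For all $k$ we have $|\eta_k-V_k|\le C\delta$ on $h\zd$.
\end{Pl}
\begin{proof}
For a bounded $C$-Lipschitz function $\varphi$,
\begin{equation}\label{commute}
DE\varphi\le\varphi,\qquad A_kE\varphi\preceq EA_k\varphi,\qquad B_kE\varphi\preceq EB_k\varphi.
\end{equation}
The first inequality follows by using the same $q$ in $E$ as in $D$. For the other two, take the $q$ that is optimal on the right and use it on the left. Since $\|q\|\le C\delta$, shifting the state by $q$ changes $\tau L_k^\pm$ by at most $C\delta\tau$.

Next, on the lattice,
\begin{equation}\label{round}
\mathcal B_k\varphi\preceq B_kD\varphi,\qquad\mathcal A_kEV_k\preceq A_kEEV_k.
\end{equation}
Replacing $[x]$ by $x$ in the kernels costs at most $C\delta\tau$, and this proves the first inequality. For the second one, $A_kEEV_k(x)$ is the minimum over $y\in\rd$ of
$$\Psi(y)\triangleq EV_k(y)+\mathcal K_k^-(x,x-y).$$
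It is attained at a point $y^*$ with $\|y^*-x\|_\infty\le(P+1)\delta$. The function $\Psi(y)-2\|y\|^2/\delta$ is concave, so $\Psi(y)\le\Psi(y^*)+2\|y-y^*\|^2/\delta$ for all $y$. A lattice point nearest to $y^*$ belongs to $Y(x)$, and $h^2/\delta\le\delta\tau$. This proves (\ref{round}).

From (\ref{round}), (\ref{commute}) and Lemma \ref{l_step} we obtain
\begin{multline*}
\mathcal B_k\mathcal A_{k+1}EV_{k+1}\preceq B_kDA_{k+1}EEV_{k+1}\preceq B_kDEEA_{k+1}V_{k+1}\\
\le B_kEA_{k+1}V_{k+1}\preceq EB_kA_{k+1}V_{k+1}\preceq EV_k.
\end{multline*}
The functions $\zeta_k\triangleq\mathcal B_k\eta_{k+1}$ satisfy $\zeta_k=\mathcal B_k\mathcal A_{k+1}\zeta_{k+1}$ and $\zeta_{N-1}\le EV_{N-1}+C\delta$. Since $N\tau=1$, backward induction gives $\zeta_k\le EV_k+C\delta$. By (\ref{round}), $\eta_k=\mathcal A_k\zeta_k\le V_k+C\delta$.

Exchanging the roles of the players and using Lemma \ref{l_step} with $l=k$, we get $DV_k\preceq\mathcal A_k\mathcal B_kDV_{k+1}$. As $\eta_N\ge DV_N-C\delta$, it follows that $\eta_k\ge DV_k-C\delta\ge V_k-C\delta$.
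\end{proof}

\section{Fast computation of one move}\label{s_move}
In this section we prove Theorem \ref{th_conv}. All constants depend on $d$ only. We split the move into steps of doubling duration and add a barrier to the cost of each step. Then the last step of a nearly optimal path predicts the next one, up to a known convex set. This set may be large, but then the intermediate point can be moved within a set of comparable volume at almost no loss. So it suffices to continue the paths from a sparse set of points.

Put
$$J\triangleq\lceil4\log_2n\rceil,\qquad\theta\triangleq1/J,\qquad s_j\triangleq\frac{2^{j-1}}{2^J-1},\quad j=1,\ldots,J.$$
Then $s_{j+1}=2s_j$ and $\sum_js_j=1$. Divide $a$, $F$ and $w$ by $J^2$, keeping the notation. Now
$$w(x)=\min_{y,z}[a(y)+F(z)+\theta^2\|x-y-z\|^2],$$
and we must find $w$ with error $C\ln^2n$.

Let $F=+\infty$ outside $Z$. For $z\in{\rm int}\,Z$ and $s>0$ define
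\begin{gather*}
\Delta(z,e)\triangleq\tfrac12F(z+e)+\tfrac12F(z-e)-F(z),\qquad\Omega_s(z)\triangleq\{e:s\Delta(z,e)\le1\},\\
\Phi_s(z)\triangleq-\ln\int_{\rd}\exp\left(-\tfrac s2F(z+e)-\tfrac s2F(z-e)\right)de.
\end{gather*}
The function $\Delta(z,\cdot)$ is even, convex, and zero at the origin. Hence $\Omega_s(z)$ is a body contained in $Z$, and
\begin{equation}\label{dilate}
\{e:s\Delta(z,e)\le\lambda\}\subset\lambda\Omega_s(z)\quad\mbox{for }\lambda\ge1.
\end{equation}
By Pr\'ekopa's theorem \cite{prekopa}, marginals of log-concave functions are log-concave. Therefore $\Phi_s$ is convex.

\begin{Lm}\label{l_geom}
Fix $s>0$, write $\Omega=\Omega_s$, and let $s'\in\{s,2s\}$, $z,z'\in{\rm int}\,Z$.
\begin{enumerate}
\item $\bigl|\Phi_{s'}(z)-s'F(z)+\ln|\Omega(z)|\bigr|\le C$.
\item If $e\in\frac\theta8\Omega(z)$, then $\Omega(z\pm e)\subset4\Omega(z)$ and
$$\Phi_{s'}(z+e)+\Phi_{s'}(z-e)\le2\Phi_{s'}(z)+C\theta.$$
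\item Put $\bar z\triangleq(z+2z')/3$ and $\Gamma\triangleq\Phi_s(z)+\Phi_{2s}(z')-\Phi_s(\bar z)-\Phi_{2s}(\bar z)$. Then $\Gamma\ge-C$. If $\Gamma\le\alpha$, then, with a constant $C(\alpha)$ depending only on $d$ and $\alpha$,
\begin{equation}\label{close}
z'-z\in C(\alpha)\Omega(z),\quad\Omega(z)\subset C(\alpha)\Omega(z'),\quad\Omega(z')\subset C(\alpha)\Omega(z).
\end{equation}
\end{enumerate}
\end{Lm}
\begin{proof}
1. We have
$$\exp(s'F(z)-\Phi_{s'}(z))=\int_0^\infty\exp(-\lambda)\,|\{e:s'\Delta(z,e)\le\lambda\}|\,d\lambda.$$
The set under the integral lies in $\max\{1,\lambda\}\Omega(z)$, and it contains $\Omega(z)$ for $\lambda\ge2$.

2. For $e,e'\in\frac12\Omega(z)$,
$$\Delta(z+e,e')+\Delta(z-e,e')=\Delta(z,e+e')+\Delta(z,e-e')-2\Delta(z,e)\le2/s.$$
By (\ref{dilate}),
\begin{equation}\label{quarter}
\tfrac14\Omega(z)\subset\Omega(z\pm e)\quad\mbox{for }e\in\tfrac12\Omega(z).
\end{equation}
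Together with statement 1, this bounds $\Phi_{s'}(z+e)+\Phi_{s'}(z-e)-2\Phi_{s'}(z)$ by $C$ on $\frac12\Omega(z)$. This expression is convex in $e$ and vanishes at $0$, so it is at most $C\theta$ on $\frac\theta2\Omega(z)$. If $e\in\frac18\Omega(z)$, then $e\in\frac12\Omega(z\pm e)$ by (\ref{quarter}). Applying (\ref{quarter}) at the point $z\pm e$ gives $\Omega(z\pm e)\subset4\Omega(z)$.

3. Put $\gamma\triangleq s[F(z)+2F(z')-3F(\bar z)]\ge0$. Convexity of $F$ yields
\begin{gather*}
s\Delta(\bar z,e/3)\le(1+\gamma)/3\ \mbox{ for }e\in\Omega(z),\qquad s\Delta(\bar z,2e/3)\le(2+\gamma)/3\ \mbox{ for }e\in\Omega(z'),\\
s\Delta(\bar z,(z'-z)/3)\le\gamma/4.
\end{gather*}
For the last inequality note that the points $\bar z\pm(z'-z)/3$ are $z'$ and $(z+\bar z)/2$. By (\ref{dilate}), the body $\Omega^*\triangleq3(1+\gamma)\Omega(\bar z)$ contains $\Omega(z)$, $\Omega(z')$ and $z'-z$. Statement 1 gives
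$$\Gamma\ge\gamma-2d\ln(3+3\gamma)+\ln\frac{|\Omega^*|}{|\Omega(z)|}+\ln\frac{|\Omega^*|}{|\Omega(z')|}-C.$$
The function $\gamma-2d\ln(3+3\gamma)$ is bounded below, and both volume ratios are at least one. Hence $\Gamma\ge-C$, and $\Gamma\le\alpha$ bounds both ratios.

It remains to note that bodies $W_1\subset W_2$ satisfy $W_2\subset2^{d+1}(|W_2|/|W_1|)W_1$. Indeed, let $e\in\partial W_1$ and $\lambda e\in W_2$. The sets $ke+\frac12W_1$ with integer $|k|\le\lambda/2$ lie in $W_2$ and have disjoint interiors, and there are at least $\lambda/2$ of them. Thus $\Omega^*$ lies in both $C(\alpha)\Omega(z)$ and $C(\alpha)\Omega(z')$, which proves (\ref{close}).
\end{proof}

\begin{De}
A \textit{path of length} $j$ consists of a point $y\in Q$ and \textit{steps} $(z_i,q_i)\in{\rm int}\,Z\times\rd$, $i=1,\ldots,j$. Its \textit{endpoint} and its \textit{cost} are
$$y+\sum_{i=1}^j(s_iz_i+q_i),\qquad a(y)+\sum_{i=1}^j\left(\Phi_{s_i}(z_i)+\theta\|q_i\|^2\right).$$
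Let $w_j(x)$ be the least cost of a path of length $j$ with endpoint $x\in\rd$.
\end{De}
The least cost is attained, because $\Phi_s\to+\infty$ at $\partial Z$ by statement 1 of Lemma \ref{l_geom}. In an optimal path all $q_i$ are equal.

\begin{Lm}\label{l_paths}
\begin{enumerate}
\item $|w_J-w|\le C\ln^2n$ on $Q$.
\item Let a path of length $j+1\ge2$ with endpoint $x$ have cost at most $w_{j+1}(x)+\alpha$, and let $(z,q)$, $(z',q')$ be its last two steps. Then (\ref{close}) holds with $\Omega=\Omega_{s_j}$, and $\|q'-q\|\le C(\alpha)\sqrt J$.
\end{enumerate}
\end{Lm}
\begin{proof}
1. Since $\Omega_s(z)\subset Z$, we have $\Phi_s\ge sF-C\ln n$. Jensen's inequality gives $w_J\ge w-CJ\ln n$.

Conversely, let $(y,z)$ be optimal for $w(x)$, and put $z^\circ\triangleq(1-n^{-2})z$. Replacing $z$ by $z^\circ$ changes the minimized expression by at most $C$. For $s\le1$ the body $\Omega_s(z^\circ)$ contains the ball of radius $n^{-2}$, so $\Phi_s(z^\circ)\le sF(z^\circ)+C\ln n$. The path with $z_i=z^\circ$ and $q_i=\theta(x-y-z^\circ)$ therefore costs at most $w(x)+CJ\ln n$.

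2. Replace both steps by $(\bar z,(q+q')/2)$. The endpoint is unchanged, and the cost decreases by $\Gamma+\frac\theta2\|q'-q\|^2$. So this number is at most $\alpha$, and statement 3 of Lemma \ref{l_geom} applies.
\end{proof}

We now choose the points from which paths are continued. Put
$$R_j\triangleq4dn(J-j+1),\qquad Q_j\triangleq\zd\cap[-R_j,R_j]^d.$$
Let $2^\nu$ be the least power of two that is at least $R_1$. Define the \textit{budget} of $m\in\zd$ by
$$\beta(m)\triangleq\prod_{i=1}^d\gcd(m_i,2^\nu).$$
Since $\sum_{|k|\le2^\nu}\gcd(k,2^\nu)\le3(\nu+1)2^\nu$, we have
\begin{equation}\label{budget}
\sum_{m\in Q_1}\beta(m)\le n^d\ln^Cn.
\end{equation}

For a body $W$ put $l_i\triangleq\max\{y_i:y\in W,\ y_1=\ldots=y_{i-1}=0\}$. A \textit{frame} of $W$ consists of vectors $y^1,\ldots,y^d\in W$ such that $y^i_k=0$ for $k<i$ and $y^i_i\ge l_i/2$. Its parallelepiped $\Pi\triangleq\{\sum_i\alpha_iy^i:|\alpha_i|\le1/d\}$ satisfies
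\begin{equation}\label{frame}
\Pi\subset W\subset C\Pi.
\end{equation}
Indeed, eliminating the coordinates of $y\in W$ one after another gives $y=\sum_i\alpha_iy^i$ with $|\alpha_i|\le2\cdot3^{i-1}$.

\begin{Lm}\label{l_hit}
Let $W\supset[-d,d]^d$ be a body, let $m^*\in\rd$, and let $m^*+W\subset[-R_1,R_1]^d$. Then $m^*+W$ contains an integer point $m$ with $\beta(m)\ge c|W|$.
\end{Lm}
\begin{proof}
Take a frame with $y^i_i=l_i$. As $d\le l_i\le R_1$, there are integers $0\le k_i\le\nu$ with $l_i/(2d)<2^{k_i}\le l_i/d$. Choose $\alpha_1,\ldots,\alpha_d\in[0,1/d]$ successively so that the $i$-th coordinate of $m\triangleq m^*+\sum_k\alpha_ky^k$ is a multiple of $2^{k_i}$. Later choices do not affect this coordinate. By (\ref{frame}), $m\in m^*+W$ and $\beta(m)\ge c\prod_il_i\ge c|W|$.
\end{proof}

The next lemma collects the computations made at a single point.

\begin{Lm}\label{l_local}
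Let $s\in\{s_1,\ldots,s_J\}$. There is a cube $Z'=(1-n^{-C})Z$ for which each of the following tasks takes $\ln^Cn$ operations and evaluations of $F$ with error $n^{-C}$:
\begin{enumerate}
\item given $z\in Z'$, find a frame of $\Omega_s(z)$;
\item given $\xi$ with $\|\xi\|_\infty\le2R_1$, find $z\in Z'$ and a number $\hat f$ with $f(z)\le\hat f\le\min_{{\rm int}\,Z}f+\theta$, where $f(z)=\Phi_s(z)+\theta\|\xi-sz\|^2$ or $f=\Phi_s$.
\end{enumerate}
\end{Lm}
\begin{proof}
We first recall how to minimize a convex function on a cube. On an interval, compare its approximate values at the two trisection points, and discard the outer third adjacent to the larger value. By convexity, the minimum over the retained interval grows by at most twice the evaluation error. Partial minima of convex functions are convex, so this search can be nested $d$ times. Suppose that the side of the cube, the Lipschitz constant and $1/\kappa$ are at most $n^C$. Then we find a $\kappa$-minimizer from $\ln^Cn$ values, each known with error $\kappa\ln^{-C}n$. We call this procedure \textit{nested search}.

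1. The body $\Omega_s(z)$ lies between balls of radii $n^{-C}$ and $Cn$. Its Minkowski functional is found by bisection. By convexity, a small error in $s\Delta$ causes a relative error of the same order in this functional. The minimum of the functional on the plane $\{y_1=\ldots=y_{i-1}=0,\ y_i=1\}$ is $1/l_i$, and it is attained in a cube of side $n^C$. Nested search followed by normalization gives $y^i$.

2. We have $f(0)-\min f\le n^C$. By convexity, contracting a minimizer towards $0$ shows that, for a suitable $Z'$, the minimum over $Z'$ exceeds $\min f$ by at most $\theta/2$. By statement 1 of Lemma \ref{l_geom}, the oscillation of $f$ on the cube halfway between $Z'$ and $Z$ is at most $n^C$. Hence $f$ is $n^C$-Lipschitz on $Z'$. To apply nested search, it is enough to evaluate $\Phi_s$ on $Z'$ with error $C\kappa$, where $\kappa=\ln^{-C}n$.

For this we integrate $\exp(-s\Delta(z,e))$ in linear coordinates in which the parallelepiped of a frame of $\Omega_s(z)$ is $[-1,1]^d$. The integrand is at least $\exp(-1)$ on this cube. It is at most $C\exp(-c\|e\|)$ everywhere, by (\ref{dilate}) and (\ref{frame}). It takes values in $[0,1]$ and has convex superlevel sets. Therefore the Riemann sum with mesh $\kappa^2$ over a cube of side $C\ln(1/\kappa)$ has relative error at most $C\kappa$. This sum has $\ln^Cn$ terms.
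\end{proof}

\begin{proof}[Proof of Theorem \ref{th_conv}]
For $j=1,\ldots,J$ and each $m\in Q_j$ the algorithm stores a number $\hat w_j(m)$ and the last step $(z(m),q(m))\in Z'\times\rd$ of some path of length $j$ with endpoint $m$. We shall ensure that
\begin{equation}\label{invariant}
\mbox{the cost of this path}\le\hat w_j(m)\le w_j(m)+C_0j\theta.
\end{equation}
The constants $C_0$, $C_2$, $C_3$ in the algorithm are fixed below, in this order. Since $Q\subset Q_J$, inequality (\ref{invariant}) for $j=J$ and Lemma \ref{l_paths} give the required accuracy.

\textit{The first level.} Since $s_1\le2n^{-4}$, we have $\bigl|\|\xi-s_1z\|^2-\|\xi\|^2\bigr|\le C$ for $\|\xi\|_\infty\le2R_1$ and $z\in Z$. For every $m\in Q_1$ find a point $y(m)\in Q$ minimizing $a(y)+\theta\|m-y\|^2$. This quadratic distance transform takes $O(R_1^d)$ operations \cite{FH}. Take a $\theta$-minimizer $z$ of $\Phi_{s_1}$ from Lemma \ref{l_local}. The paths that start at $y(m)$ with the step $(z,m-y(m)-s_1z)$ give (\ref{invariant}) for $j=1$, if $C_0$ is large enough.

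\textit{From level $j$ to level $j+1$.} Write $s=s_j$ and $\Omega=\Omega_s$. For $m\in Q_j$ put
$$\bar x(m)\triangleq m+2sz(m)+q(m),\qquad S(m)\triangleq s\Omega(z(m))+[-J,J]^d.$$
Compute a parallelepiped $X(m)$ such that
$$C_2S(m)\subset X(m)-\bar x(m)\subset CC_2S(m),\qquad C_2\ge1.$$
To do so, find a frame of $\Omega(z(m))$, with parallelepiped $\Pi$. Then find a frame of the polytope $s\Pi+[-J,J]^d$ by linear programs of bounded size, and dilate its parallelepiped. The generators of $X(m)$ form a triangular matrix, and $X(m)$ contains $\bar x(m)+[-1,1]^d$. So its integer points can be listed, coordinate by coordinate, in $C|X(m)|$ operations.

Call $m$ \textit{active} if $|X(m)|\le C_3J^d\beta(m)$. Each active $m$ makes an offer to every $x\in X(m)\cap Q_{j+1}$. The offer is $\hat w_j(m)+\hat f$, where $\hat f$ and the corresponding step are given by Lemma \ref{l_local} for the duration $s_{j+1}$ and $\xi=x-m$. Each $x$ stores the least offer and its step. By (\ref{budget}), all levels together take $n^d\ln^Cn$ operations.

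\textit{Correctness.} Each offer is at least the cost of the corresponding path. It remains to show that every $x\in Q_{j+1}$ receives an offer not exceeding $w_{j+1}(x)+C_0(j+1)\theta$.

Take an optimal path of length $j+1$ with endpoint $x$. Let $(z^-,q)$ and $(z^+,q)$ be its last two steps, and put $m^*\triangleq x-q-2sz^+$. The point $x-q$ is a convex combination of $x$ and $y+\sum_is_iz_i\in[-2n,2n]^d$. Hence $\|m^*\|_\infty\le R_{j+1}+n$. By Lemma \ref{l_paths} with $\alpha=0$, there is $c_0=c_0(d)\in(0,1/8]$ with $c_0\Omega(z^+)\subset\frac18\Omega(z^-)$. Put
$$W\triangleq c_0\theta s\,\Omega(z^+)+[-d,d]^d.$$
Then $m^*+W\subset[-R_j,R_j]^d$. Lemma \ref{l_hit} gives a point
$$m=m^*+se+b\in Q_j,\qquad e\in c_0\theta\,\Omega(z^+),\quad b\in[-d,d]^d,$$
with $\beta(m)\ge c|W|$. We show that this point makes the required offer.

Replace the last two steps of the optimal path by
$$(z^-\pm e,\ q\pm b),\qquad(z^+\mp e/2,\ q\mp b).$$
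Both new paths end at $x$. By statement 2 of Lemma \ref{l_geom}, the sum of their costs is at most $2w_{j+1}(x)+C_1\theta$, where $C_1$ depends only on $d$ and not on $C_0$. Each of them costs at least $w_{j+1}(x)$, so each costs at most $w_{j+1}(x)+C_1\theta$. The path with the upper signs passes through $m$. Thus, with $z'\triangleq z^+-e/2$ and $q'\triangleq q-b$,
\begin{equation}\label{through}
w_j(m)+\Phi_{2s}(z')+\theta\|q'\|^2\le w_{j+1}(x)+C_1\theta.
\end{equation}

Fix $C_0\ge C_1+1$ that also suffices for the first level. Continue the path stored at $m$ by the step $(z',q')$. By (\ref{invariant}) and (\ref{through}), the resulting path ends at $x$ and costs at most $w_{j+1}(x)+C_0$. Apply Lemma \ref{l_paths} with $\alpha=C_0$. First, it gives
$$x-\bar x(m)=2s(z'-z(m))+q'-q(m)\in C_2S(m)$$
for a suitable $C_2$, so $x\in X(m)$. Second, together with statement 2 of Lemma \ref{l_geom}, it gives $\Omega(z(m))\subset C\Omega(z')\subset4C\Omega(z^+)$. Hence $S(m)\subset CJW$ and
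$$|X(m)|\le CJ^d|W|\le C_3J^d\beta(m)$$
for a suitable $C_3$. Therefore $m$ is active and makes an offer to $x$. By (\ref{invariant}), (\ref{through}) and Lemma~\ref{l_local}, this offer is at most $w_{j+1}(x)+(C_0j+C_1+1)\theta$. This proves (\ref{invariant}) for $j+1$.
\end{proof}

\section{Complexity of games with separated controls}\label{s_comp}
We begin with the cost of solving the model game.

\begin{Pl}\label{p_cost}
Let $g$ and $H$ be as in the standard facts of Section \ref{s_def}. Suppose that $H$ has an $(N,\Lambda)$-decomposition with constant $K$ whose members are evaluated in at most $C$ operations. Then accuracy $C\delta\ln^4N$ is attained in $\delta^{-d}N^{d/2+1}\ln^CN$ operations.
\end{Pl}
\begin{proof}
Choose $\lambda\in[1+2M,2+2M]\cap\delta\mathbb Z$. In each state coordinate, compose all the data with the $4\lambda$-periodic triangular wave that equals the identity on $[-\lambda,\lambda]$. This preserves the assumptions and does not change $\Val$ on $[0,1]\times[-1,1]^d$. The model becomes periodic, and one period consists of $C\delta^{-d}$ blocks on which $[x]$ is constant.

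Fix a block and take $[x]$ as the origin. Measure lengths in units of $h$ and payoffs in units of $h^2/\delta$. Then $\mathcal A_k$ on this block is the operation of Theorem \ref{th_conv} with
$$n'=\lceil\sqrt N\rceil,\qquad n=Rn',\qquad F(z)=\delta\tau h^{-2}L_k^-([x],hz/\tau).$$
The Lipschitz constant of $F$ is at most $\sqrt dPn'\le n$. A value of $F$ is the maximum of a concave function on $\mathbb P$, so nested search finds it with error $n^{-C}$ in $\ln^Cn$ operations. The operator $\mathcal B_k$ is treated in the same way after changes of sign.

Thus one move takes $\delta^{-d}N^{d/2}\ln^CN$ operations and has error at most $C\delta\tau\ln^4N$. The operators $\mathcal A_k$, $\mathcal B_k$ are nonexpansive in the uniform norm, so the errors of the $2N$ moves add up to at most $C\delta\ln^4N$. It remains to use Proposition \ref{p_model} and the Lipschitz continuity of $\Val$.
\end{proof}

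For the lower bound we use a terminal payoff with many conical pits. At the bottom of a pit, a whole ball of slopes belongs to the subdifferential. A small change of the Hamiltonian near any one pit and any one slope then changes the value.

Fix $r\in[1,2]$; Theorem \ref{th_main} needs only $r=2$. For a large integer $N$ put $\rho\triangleq(2N)^{-1/2}$ and $\sigma\triangleq\rho^r$. Let
$$g(x)\triangleq{\rm dist}(x,\sigma\zd),\quad\psi(p)\triangleq\sqrt{1+\|p\|^2},\quad G(x)\triangleq-\sqrt{1-\min\{\|x\|^2,1/4\}}.$$
Let $\lambda_1$ and $\lambda_2$ be the symmetric tent functions of integral one supported by $[0,1/4]$ and $[1/4,1/2]$ respectively. Put
$$H_0(t,x,p)\triangleq\lambda_1(t)\psi(p)+\lambda_2(t)(G(x)-g(x)).$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that has compact support in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$. For a vector $y$ put $\chi(y)\triangleq\prod_i\chi(y_i)$. Divide $[1/2,1]$ into $N$ \textit{slots} of length $\rho^2$ with midpoints $\vartheta_k$. Call a pair $(\xi,\pi)\in\sigma\zd\times\rho\zd$ \textit{admissible} if $\|\xi\|,\|\pi\|\le1/2$. Given such a pair and a set $I$ of at least $N/2$ slots, put
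\begin{equation}\label{bump}
b(t,x,p)\triangleq\varkappa\sigma\,\omega(t)\,\chi\Bigl(\frac{x-\xi}\sigma\Bigr)\chi\Bigl(\frac{p-\pi}\rho\Bigr),\qquad\omega(t)\triangleq\sum_{k\in I}\chi\Bigl(\frac{t-\vartheta_k}{\rho^2}\Bigr).
\end{equation}
Here $\varkappa\in(0,1/4)$ is a small constant independent of $N$. Since $\sigma=\rho^r$, the following quantities are at most $C\varkappa$: the Lipschitz constants of $b$ in $x$ and $p$, the H\"older constant of order $r/2$ of $b$ in $t$, and the H\"older constant of order $r-1$ of $\nabla_pb$ in $p$.

\begin{Lm}\label{l_gap}
If $H=H_0$, then $\Val(0,0)=0$. If $H=H_0+b$, then $\Val(0,0)\ge\varkappa\sigma/8$.
\end{Lm}
\begin{proof}
In both cases $\Val(1/4,\cdot)=\Val(1/2,\cdot)+G-g$. The Hopf--Lax formula on $[0,1/4]$ gives
\begin{equation}\label{HL}
\Val(0,0)=\max_{\|y\|\le1}\left[\Val(1/2,y)-g(y)+G(y)+\sqrt{1-\|y\|^2}\right].
\end{equation}
The sum of the last two terms is nonpositive and vanishes for $\|y\|\le1/2$. If $H=H_0$, then $\Val(1/2,\cdot)=g$, which proves the first claim.

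Now let $H=H_0+b$, so that $H=b$ for $t\ge1/2$. Put $\mu(t)\triangleq\varkappa\sigma\int_t^1\omega$ and
$$\varphi(t,x)\triangleq\begin{cases}\max\{g(x),\ \langle\pi,x-\xi\rangle+\mu(t)\},&\|x-\xi\|<\sigma/2,\\ g(x),&\mbox{otherwise}.\end{cases}$$
In the ball $\|x-\xi\|\le\sigma/2$ we have $g(x)=\|x-\xi\|$. So the second entry attains the maximum only if $\|x-\xi\|\le2\mu(t)<\sigma/4$. Hence $\varphi$ is Lipschitz and $\varphi(1,\cdot)=g$. Where the second entry attains the maximum, it solves the equation, since $\mu'(t)+b(t,x,\pi)=0$ there. The function $g$ satisfies $\partial_tg+b\ge0$ in the viscosity sense, since $b\ge0$. Thus $\varphi$ is a subsolution of the terminal value problem on $[1/2,1]$, and
$$\Val(1/2,\xi)\ge\mu(1/2)\ge\varkappa\sigma\cdot\frac N2\cdot\frac{\rho^2}2=\frac{\varkappa\sigma}8.$$
Take $y=\xi$ in (\ref{HL}).
\end{proof}

\begin{Pl}\label{p_lower}
Let $\varepsilon$ be small, and let $N$ be the largest integer with $\varkappa\sigma>16\varepsilon$. Suppose that a deterministic algorithm finds $\Val(0,0)$ with error at most $\varepsilon$ for $H_0$ and for all $H_0+b$ given by (\ref{bump}), using germs of the Hamiltonian at points of its choice. Then it examines at least $c\,\varepsilon^{-d-(d+2)/r}$ points when $H=H_0$.
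\end{Pl}
\begin{proof}
To an admissible pair attach the open cell $\|x-\xi\|_\infty<\sigma/2$, $\|p-\pi\|_\infty<\rho/2$. These cells are disjoint, and there are at least $c(\sigma\rho)^{-d}$ of them.

Run the algorithm on $H_0$. Suppose that for some cell fewer than $N/2$ of the examined points $(t,x,p)$ have $(x,p)$ in that cell. Let $I$ consist of the slots whose interiors contain none of the corresponding times. Then $b$ vanishes near every examined point, so the algorithm gives the same answer for $H_0$ and $H_0+b$. This contradicts Lemma \ref{l_gap}. Therefore at least $c(\sigma\rho)^{-d}\rho^{-2}=c\,\sigma^{-d-(d+2)/r}$ points are examined. Finally, $\sigma\le C\varepsilon$ by the choice of $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
For the upper bound, apply Proposition \ref{p_cost} with $H_k^\pm=H^\pm(t_k,\cdot,\cdot)$, $\Lambda=M$ and $N=\lceil\varepsilon^{-1}\ln^5(1/\varepsilon)\rceil$.

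For the lower bound, take $r=2$, $H^-\triangleq\psi$, and let $H^+$ be $\psi+H_0$ or $\psi+H_0+b$. For large $N$ the function $b$ vanishes outside $\{\|p\|\le1\}$. On this set the Hessian of $\psi$ is at least $2^{-3/2}$ times the identity, whereas $\|\nabla_p^2b\|\le C\varkappa$. So (H4) holds for small $\varkappa$. The functions $\lambda_i$ are bounded by $8$, are $64$-Lipschitz, and have supports with disjoint interiors. This gives (H1)--(H3) with $M=200$. Apply Proposition \ref{p_lower}.
\end{proof}

\begin{Remark}
These data come from games with the dynamics $\dot x=(1+\lambda_1(t))v-u$, $\|u\|,\|v\|\le1$, whose running costs are given by the Legendre transforms of $H^\pm$. The perturbation $b$ changes $\ell^+$ only at the points $(t,x,\nabla\psi(p))$ with $(t,x,p)$ in the support of $b$. Since $\nabla\psi$ is injective, the lower bound also holds for algorithms that evaluate the dynamics and the running costs.
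\end{Remark}

\begin{Remark}
The examples use running costs and infinite control sets. We do not claim that the exponent $3d/2+1$ is optimal for the smaller classes of games with a purely terminal payoff or with fixed finite control sets, or for randomized algorithms.
\end{Remark}

\section{Games without separation of controls}\label{s_gen}
For $r\in[1,2]$ let $\mathcal C^r$ be the class of pairs $(g,H)$ such that $g$ satisfies (H1), $H$ satisfies (H2), and
\begin{gather*}
|H(t,x,p)-H(t',x',p)|\le M(1+\|p\|)\left(|t-t'|^{r/2}+\|x-x'\|\right),\\
\|\nabla_pH(t,x,p)-\nabla_pH(t,x,p')\|\le M\|p-p'\|^{r-1}.
\end{gather*}
The last condition is omitted for $r=1$. No convexity is assumed. An algorithm now evaluates $g$ and $H$.

\begin{Th}\label{th_holder}
For fixed $d\ge1$, $M\ge200$, $r\in[1,2]$ and all sufficiently small $\varepsilon>0$
$$c\,\varepsilon^{-d-(d+2)/r}\le\Comp(\varepsilon,\mathcal C^r)\le\varepsilon^{-d-(d+2)/r}\ln^C(1/\varepsilon).$$
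\end{Th}
\begin{proof}
For small $\varkappa$ the pairs $(g,H_0)$ and $(g,H_0+b)$ belong to $\mathcal C^r$. So Proposition \ref{p_lower} gives the lower bound.

For the upper bound, let $\rho\triangleq N^{-1/2}$ and let $\phi$ be the centered tensor-product cubic B-spline. It is nonnegative, compactly supported and of class $C^2$, and $\sum_{i\in\zd}l(i)\phi(p-i)=l(p)$ for every affine function $l$. Put
$$H_\rho(t,x,p)\triangleq\sum_{i\in\zd}H(t,x,\rho i)\,\phi(p/\rho-i).$$
One value of $H_\rho$ takes at most $C$ operations. On each ball of radius $C\rho$ the function $H(t,x,\cdot)$ is within $C\rho^r$ of an affine function with slope at most $M$. Consequently,
$$|H_\rho-H|\le C\rho^r,\qquad\|\nabla_pH_\rho\|\le C,\qquad\|\nabla_p^2H_\rho\|\le C_4\rho^{r-2}.$$
The functions
$$H_k^-\triangleq C_4\rho^{r-2}\|p\|^2,\qquad H_k^+\triangleq H_\rho(t_k,\cdot,\cdot)+H_k^-$$
are convex in $p$. They are $\Lambda$-Lipschitz in $p\in\mathbb P$ with $\Lambda=C_5\rho^{r-2}$, $C_5\ge1$. For this $\Lambda$ we have $\delta=C_5\rho^r=C_5\tau^{r/2}$. So for large $N$ these functions form an $(N,\Lambda)$-decomposition of $H$ with a constant independent of $N$.

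Proposition \ref{p_cost} gives accuracy $CN^{-r/2}\ln^4N$ in $N^{(rd+d+2)/2}\ln^CN$ operations. It remains to take $N=\lceil(\varepsilon^{-1}\ln^5(1/\varepsilon))^{2/r}\rceil$.
\end{proof}

For $r=2$ the exponent is again $3d/2+1$. For $r=1$ it is $2d+2$, the cost of the classical explicit schemes of order $1/2$. If $r<2$, the lower bound uses the H\"older dependence on time, and we do not determine the exact exponent for the subclass of Hamiltonians that are Lipschitz in $t$.

\end{document}
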